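\documentclass[11pt]{amsart}
\usepackage{a4,amsmath,amssymb,amsthm}

\def\e{{\varepsilon}}
\def\div{\mathrm{div}\,}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\HH{\mathcal{H}}
\def\RR{\mathcal{R}}
\def\CC{\mathcal{C}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title[Entropy Solutions and Optimal Controls in Coefficients]{Entropy Solutions and Relaxed Optimal Controls in Coefficients for Degenerate Elliptic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the equation $-\div(\rho\nabla y)+y=f$, with $\rho,\rho^{-1}\in L^1$, in a bounded Lipschitz domain of $\R^N$, each boundary component of which carries a Dirichlet or a Neumann condition. Its weak solutions need not be unique. For $N\ge3$ we prove that a weak solution is a limit of solutions of uniformly elliptic problems, with $\rho_k^{\pm1}\to\rho^{\pm1}$ in $L^1$, if and only if it satisfies entropy inequalities of Kruzhkov type. If $\rho\in BV$, the weights $\rho_k$ can be chosen so that their total variations converge to that of $\rho$. This gives the exact relaxation of the optimal control problem of Buttazzo and Kogut from smooth controls which satisfy the pointwise bounds up to a vanishing tolerance. For $N=2$ the entropy inequalities are necessary but not sufficient.
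\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to determine which solutions of a linear degenerate elliptic equation can be reached from uniformly elliptic problems, and to deduce the relaxed form of an optimal control problem in coefficients. The state equation is
\begin{equation}\label{bvp}
\left\{
\begin{array}{ll}
-\div\big(\rho\nabla y\big)+y = f &\text{ in }\Omega,\\
y=0 &\text{ on }\Gamma_D,\\
\rho\,\partial y/\partial\nu=0 &\text{ on }\Gamma_N,
\end{array}
\right.
\end{equation}
where $f\in L^2(\Omega)$ and $\rho$ is a positive function with $\rho,\rho^{-1}\in L^1(\Omega)$. We always assume that $\Omega\subset\R^N$ is a bounded Lipschitz domain and that $\partial\Omega$ is the union of two disjoint \emph{closed} sets $\Gamma_D$ and $\Gamma_N$, either of which may be empty.

The closure $H_\rho$ of the smooth functions can be a proper subspace of the energy space $W_\rho$ (see \cite{CPSC,Zh98}), and then \eqref{bvp} has infinitely many weak solutions. Buttazzo and Kogut \cite{BK} considered the minimization of
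\begin{equation}\label{cost}
I(\rho,y)=\int_\Omega|y-y_d|^2\,dx+\int_\Omega\rho|\nabla y|^2\,dx+\int_\Omega|D\rho|
\end{equation}
over a class of such weights. They asked what the right class of admissible states is, and proved that a minimizer exists when all weak solutions are admitted. The choices given by the spaces $H_\rho$ and $W_\rho$ were studied in \cite{KL11,KL12}.

A degenerate weight is an idealization of a medium with high contrast. It is therefore natural to admit the \emph{attainable} solutions, that is, the limits of solutions of uniformly elliptic problems with $\rho_k\to\rho$ and $\rho_k^{-1}\to\rho^{-1}$ in $L^1(\Omega)$. The attainability problem goes back to Zhikov \cite{Zh98}. For closely related equations it is known that limits other than the $H$- and $W$-solutions occur \cite{Zh98,Zh01} and that the $W$-solution is attainable \cite{ZhPa}; see also \cite{Pa} for monotone equations and \cite{HMZ} for the relaxation of the compliance. We know of no earlier criterion which decides, for a general weight, whether a given weak solution is attainable.

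Our main result, Theorem \ref{ThMain}, is such a criterion. For $N\ge3$ a weak solution is attainable if and only if
\begin{equation}\label{formal}
-\div\big(\rho\nabla S(y)\big)+S''(y)\,\rho|\nabla y|^2\le S'(y)(f-y)\quad\text{for all convex }S,
\end{equation}
up to the boundary, in the sense of Definition \ref{DefE}. These are the analogues of the entropy inequalities for conservation laws and degenerate parabolic equations \cite{Kr,Ca}. The theorem also says that, if $\rho\in BV(\Omega)$, every such solution is attained by smooth weights with $\int_\Omega|\nabla\rho_k|\,dx\to\int_\Omega|D\rho|$. Nothing is assumed about the set where $\rho$ degenerates.

The second statement is what the control problem requires. In Theorem \ref{ThRelax} we show, again for $N\ge3$, that the relaxation of \eqref{cost} from smooth positive controls, with the pointwise bounds imposed up to a vanishing tolerance, has the entropy solutions as its states. The relaxed cost is $I$ plus the defect in the energy equality. The examples of Section \ref{SecEx} show that the weak optimal solutions of \cite{BK} may be unattainable and may have a strictly smaller cost, and that the classes of entropy solutions and of variational solutions are not comparable. They also show that the criterion fails for $N=2$.

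The necessity of \eqref{formal} follows from lower semicontinuity. For the sufficiency we replace the medium by a mollified background and a finite network of insulated wires, whose cross-sections are copied from slices of $\rho$ and $y$. The entropy inequalities say that the currents arriving at a node can be exchanged through resistors with positive resistance. The wires are cones with vertices at the nodes. This allows us to shrink each junction, however complicated, until its total variation is negligible. The use of thin fibres to create connections is familiar from homogenization, in particular from the work of Camar-Eddine and Seppecher \cite{CES}, where the weights are not required to converge. The use of cones over well chosen slices is in the spirit of \cite{FF}.

\section{Notation and Preliminaries}

A \emph{weight} on an open set is a positive function $\rho$ such that $\rho$ and $\rho^{-1}$ are integrable. It is \emph{non-degenerate} if both are bounded. We write $\rho(E)=\int_E\rho\,dx$ and
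$$d(\rho,\rho')=\|\rho-\rho'\|_{L^1(\Omega)}+\|1/\rho-1/\rho'\|_{L^1(\Omega)}.$$
Integrals over polyhedral sets are taken with respect to the Hausdorff measure of the corresponding dimension, which we omit from the notation. The space $W_\rho$ consists of the functions $y\in W^{1,1}(\Omega)$ with zero trace on $\Gamma_D$ and
$$\|y\|_\rho^2=\int_\Omega\big(y^2+\rho|\nabla y|^2\big)<+\infty.$$
It is a Hilbert space, with scalar product $(\cdot,\cdot)_\rho$, and $H_\rho$ is the closure of $W_\rho\cap C^\infty(\overline\Omega)$ in it. Following Prager and Synge \cite{PS}, we measure the error in the relation $\sigma=\rho\nabla u$ by
$$G(\rho,u,\sigma)=\int_\Omega\rho^{-1}|\sigma-\rho\nabla u|^2.$$
The symbol $C_N$ denotes constants depending only on $N$.

\bigskip

\textit{Functions with Bounded Variation.} We refer to \cite{AFP} for the coarea formula, slicing, and the Poincar\'e and trace inequalities. If $0\le\rho\in BV$, $w\in W^{1,1}\cap L^\infty$ and $\rho\nabla w\in L^1$, then $\rho w\in BV$ and
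\begin{equation}\label{prod}
D(\rho w)=w^*D\rho+\rho\nabla w\,dx,
\end{equation}
where $w^*$ is the precise representative. For bounded $\rho$ this is the usual product rule, and the general case follows by truncating $\rho$. The next inequality is a weighted relative of the Poincar\'e inequality in \cite{DCL}.

\begin{lemma}\label{LemP}
Let $A$ be a cube of side $\ell$, let $\rho\in BV(A)$ be a weight, and let $c$ be a median of $u\in W^{1,1}(A)$ with respect to $\rho\,dx$. Then for every $\tau>0$
$$\int_A\rho\min\{|u-c|,\tau\}^2\le C_N\Big(\ell^2\int_A\rho|\nabla u|^2+\tau^2\ell\,|D\rho|(A)\Big).$$
\end{lemma}

\begin{proof}
We may assume that the right-hand side is finite. Let $w=\min\{(u-c)^\pm,\tau\}^2$, so that $\rho(\{w=0\})\ge\rho(A)/2$. If $|\{w=0\}|\ge|A|/4$, the Poincar\'e inequality for $\rho w$ and \eqref{prod} give
$$\int_A\rho w\le C_N\ell\Big(\tau^2|D\rho|(A)+\Big(\int_A\rho w\Big)^{1/2}\Big(\int_A\rho|\nabla u|^2\Big)^{1/2}\Big),$$
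and we conclude by Young's inequality. Otherwise, if $\hat\rho$ is the mean of $\rho$, we have $\rho(A)/4\le\int_{\{w=0\}}(\rho-\hat\rho)\le C_N\ell|D\rho|(A)$, and it suffices to use $w\le\tau^2$.
\end{proof}

\textit{The Divergence Equation.} A bounded function $\phi$ with zero integral, supported in a closed cube of side $\ell$, is the divergence in $\R^N$ of a field supported in that cube and bounded by $C_N\ell\|\phi\|_\infty$. This is seen by integrating in one variable at a time. By using chains of cubes, it follows that a bounded function with zero integral and compact support in a connected open set is the divergence of a bounded field with compact support in that set.

\bigskip

\textit{Insulating Layers.} A jump of the potential can be replaced by a thin layer of low conductivity. Superscripts $\pm$ denote here the two traces on a hypersurface.

\begin{lemma}\label{LemLayer}
Let $\rho$ and $u$ be Lipschitz on each cell of a finite polyhedral partition of a neighbourhood of $\overline\Omega$, with $\inf\rho>0$. Let $u$ be continuous outside a finite union $\Sigma$ of closed $(N-1)$-dimensional polyhedra, let $\omega\ge1$ be Lipschitz, and let $\e>0$. Denote by $\Sigma_\delta$ the $\delta$-neighbourhood of $\Sigma$ and by $u_\delta$ the mollification of $u$ with radius $\delta$. Then $\int_{\Omega\setminus\Sigma_\delta}|\nabla u_\delta-\nabla u|^2\to0$ as $\delta\to0$, and there are non-degenerate weights $\rho_\delta$, equal to $\rho$ outside $\Sigma_\delta$, such that
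\begin{gather*}
\limsup_{\delta\to0}\int_{\Omega\cap\Sigma_\delta}\Big(\rho_\delta+\frac{\omega^2}{\rho_\delta}+\rho_\delta|\nabla u_\delta|^2\Big)\le C_N\int_\Sigma\omega|u^+-u^-|+\e,\\
\limsup_{\delta\to0}|D\rho_\delta|(\Omega)\le|D\rho|(\Omega)+\int_\Sigma(\rho^++\rho^-).
\end{gather*}
\end{lemma}

\begin{proof}
The first assertion follows by bounded convergence. The jump $|u^+-u^-|$ is bounded, and continuous on $\Sigma$ outside an $(N-2)$-dimensional polyhedral set. Hence it has a positive Lipschitz majorant $b$ for which $\int_\Sigma\omega b$ is as close to $\int_\Sigma\omega|u^+-u^-|$ as we wish. Put $\rho_\delta=\delta\omega/b$ in $\Sigma_\delta$. There $|\nabla u_\delta|\le C_Nb/\delta+O(1)$, except on a set of measure $O(\delta^2)$ around the $(N-2)$-dimensional skeleton, where $|\nabla u_\delta|=O(1/\delta)$. So the first upper limit is at most $C_N\int_\Sigma\omega b$. For the second one, note that $\rho_\delta+|\nabla\rho_\delta|=O(\delta)$ in $\Sigma_\delta$, and that $\partial\Sigma_\delta$ consists, up to a set of area $O(\delta)$, of two parallel copies of each face of $\Sigma$.
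\end{proof}

\section{Setting of the Optimal Control Problem}

Let $\rho$ be a weight on $\Omega$. A function $y\in W_\rho$ is a \emph{weak solution} of \eqref{bvp} if $(y,v)_\rho=\int_\Omega fv$ for all $v\in H_\rho$. It is a \emph{variational solution} if this identity holds for all $v$ in a closed space $V$ with $H_\rho\subset V\subset W_\rho$ and $y\in V$. If $\rho$ is non-degenerate there is exactly one weak solution, which we denote by $y(\rho)$.

\begin{definition}
A function $y$ is an attainable solution for the weight $\rho$ if there are non-degenerate weights $\rho_k$ such that $d(\rho_k,\rho)\to0$ and $y(\rho_k)\rightharpoonup y$ in $L^2(\Omega)$.
\end{definition}

\begin{definition}\label{DefE}
A function $y\in W_\rho$ is an entropy solution for the weight $\rho$ if
\begin{equation}\label{ent}
\int_\Omega\rho\nabla y\cdot\nabla\big(\varphi\,\Phi(y)\big)\le\int_\Omega(f-y)\,\varphi\,\Phi(y)
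\end{equation}
for every Lipschitz function $\varphi\ge0$ on $\overline\Omega$ and every bounded nondecreasing Lipschitz function $\Phi:\R\to\R$ such that $\varphi\,\Phi(0)=0$ on $\Gamma_D$.
\end{definition}

This is \eqref{formal} with $\Phi=S'$. It should not be confused with the notion of the same name used for equations with $L^1$ data. By mollification it suffices to check \eqref{ent} for smooth $\Phi$. The choice $\Phi=\pm1$ shows that entropy solutions are weak solutions. Taking $\varphi=1$ and truncations of the identity for $\Phi$, we obtain the energy inequality
\begin{equation}\label{defect}
\mathcal D(\rho,y):=\int_\Omega fy-\|y\|_\rho^2\ge0.
\end{equation}
Entropy solutions exist: since $\varphi\Phi(y)\in W_\rho$, the variational solution with $V=W_\rho$ satisfies \eqref{ent} with equality. In particular this applies to $y(\rho)$ when $\rho$ is non-degenerate.

Let $m>0$, $y_d\in L^2(\Omega)$, and let $\xi_1\le\xi_2$ be two weights. As in \cite{BK}, the set of admissible controls is
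$$\RR_{ad}=\Big\{\rho\in BV(\Omega)\ :\ \int_\Omega\rho=m,\quad\xi_1\le\rho\le\xi_2\text{ a.e.}\Big\},$$
and we suppose that it is nonempty. It may contain no non-degenerate weight at all. We therefore let $\RR_\e$ be the set of $\rho\in C^\infty(\overline\Omega)$, positive on $\overline\Omega$, such that
$$\int_\Omega\rho=m,\qquad\int_\Omega\big[(\rho-\xi_2)^++(\rho^{-1}-\xi_1^{-1})^+\big]\le\e.$$
We shall find the limit as $\e\to0$ of the classical problems
\begin{equation}\label{Pe}
\inf\big\{I(\rho,y(\rho))\ :\ \rho\in\RR_\e\big\}.
\end{equation}
It is expressed in terms of
\begin{gather}
\Xi_E=\big\{(\rho,y)\ :\ \rho\in\RR_{ad},\ y\text{ is an entropy solution for }\rho\big\},\notag\\
\label{Ibar}
\overline I(\rho,y)=I(\rho,y)+\mathcal D(\rho,y)=\int_\Omega|y-y_d|^2+\int_\Omega(f-y)y+\int_\Omega|D\rho|.
\end{gather}

\section{Construction of Non-Degenerate Approximations}\label{SecC}

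In this section $N\ge3$. It is convenient to treat the potential and the flux as independent objects.

\begin{definition}
Let $O$ be a bounded open neighbourhood of $\overline\Omega$. A balanced system on $O$ consists of a weight $\rho$ on $O$, a function $u\in W^{1,1}(O)\cap L^\infty(O)$ vanishing near $\Gamma_D$, a vector field $\sigma$ vanishing near $\Gamma_N$, and a function $g\in L^2(O)$, such that $\rho|\nabla u|^2+|\sigma|^2/\rho\in L^1(O)$ and
\begin{equation}\label{bal}
\int_O\sigma\cdot\nabla\big(\varphi\,\Phi(u)\big)\le\int_Og\,\varphi\,\Phi(u)
\end{equation}
for all Lipschitz $\varphi\ge0$ with compact support in $O$ and all nondecreasing Lipschitz $\Phi$.
\end{definition}

In particular $-\div\sigma=g$. We fix a balanced system and approximate it by a non-degenerate one; the result is Proposition \ref{PropMain}. We speak of the \emph{$BV$ case} if $\rho\in BV(O)$. Outside this case all estimates of total variations are to be ignored.

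Four parameters will be chosen in the following order: a large $\Lambda$, and small $\theta$, $\eta$, $h\in(0,1)$. Constants $C$ may depend on the system and on $\Lambda$, and constants $C_\theta$ also on $\theta$. None of them depends on $\eta$ or $h$. The symbol $o(1)$ refers to a sequence $h\to0$, the other parameters being fixed.

Choose $\sigma_0\in C_0^\infty(O\setminus\Gamma_N;\R^N)$ with $\int_O|\sigma-\sigma_0|^2/\rho\le\eta^2$, and set
$$s=\sigma-\sigma_0,\qquad\gamma=g+\div\sigma_0,\qquad\omega=1+|\sigma_0|.$$
Then \eqref{bal} holds with $(s,\gamma)$ in place of $(\sigma,g)$, and
\begin{equation}\label{omega}
\int_O\omega^2/\rho+\int_O\omega(1+|\nabla u|)\le C.
\end{equation}
The field $\sigma_0$ will be kept, and $s$ will be rerouted through a network.

\bigskip

\textit{The Background.} For $i\in\Z^N$ let $x_i=hi$, and let $Q_i(r)$ be the open cube with centre $x_i$ and side $2rh$. Distances between indices are taken in the maximum norm. We use only indices with $\mathrm{dist}(x_i,\Omega)<\sqrt h$, so that all cubes below lie in $O$ for small $h$. The construction is incomplete near the outermost indices, which is harmless because in the end we restrict everything to $\Omega$. Put
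\begin{gather*}
Q_i=Q_i(1/2),\qquad S_i=Q_i(5),\qquad A_i=Q_i(8),\qquad B_i=Q_i(11),\\
\mu_i=\rho(B_i),\qquad E_i=\int_{B_i}\rho(1+|\nabla u|^2),\qquad L_i=\int_{B_i}(1+|\nabla u|),\\
n_i=\int_{B_i}|s|^2/\rho,\qquad v_i=|D\rho|(B_i)+h^N,\qquad L_i^*=\sum_{|j-i|\le4}L_j,
\end{gather*}
with $v_i=+\infty$ outside the $BV$ case. By bounded overlap, $\sum(\mu_i+E_i+L_i^*)\le C$ and $\sum n_i\le C\eta^2$, and in the $BV$ case $\sum v_i\le C$. Note that $S_i\subset A_j\subset B_i$ if $|j-i|\le3$.

Let $\hat u_i$ and $\hat\rho_i$ be the Lebesgue means of $u$ and $\rho$ on $B_i$, and let $c_i$ be a median of $u$ on $A_i$ with respect to $\rho\,dx$. We call $i$ \emph{good} if
\begin{equation}\label{good}
|c_j-c_i|\le\Lambda h(E_i/\mu_i)^{1/2}\quad\text{and}\quad|c_j-\hat u_i|\le\Lambda h^{1-N}L_i\qquad\text{for }|j-i|\le3,
\end{equation}
and \emph{bad} otherwise. Let $U$ be the union of the closures of $Q_i(5/2)$ over the good $i$. On $U$ we define $u_h$ as the piecewise multilinear interpolant of the values $c_j$ at the points $x_j$. On each remaining cube $Q_j$ we put $u_h=\hat u_j$. These remaining cubes have bad indices, and $u_h$ can jump only on the union $\Sigma^0$ of their boundaries. By \eqref{good} and the Poincar\'e inequality,
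\begin{align}
\label{uh1}
|u_h-c_i|+h|\nabla u_h|&\le Ch(E_i/\mu_i)^{1/2}&&\text{in }Q_i(5/2),\ i\text{ good},\\
\label{uh2}
|u_h-\hat u_i|&\le Ch^{1-N}L_i^*&&\text{in }Q_i(2),\ i\text{ arbitrary}.
\end{align}
In particular $u_h\to u$ in $L^1(\Omega)$.

Let $\rho_h$ be the mollification of $\rho$ at scale $h$ by a fixed smooth kernel which is supported in $[-4,4]^N$ and positive on $[-3,3]^N$. By Jensen's inequality $1/\rho_h$ is at most the mollification of $1/\rho$. Hence $d(\rho_h,\rho)\to0$. Moreover $|D\rho_h|(\Omega)\le|D\rho|(O)$ and
\begin{equation}\label{rhoh}
\begin{gathered}
\rho(Q_i(1))\le C_Nh^N\rho_h\ \text{ in }Q_i(2),\qquad h^N\rho_h\le C_N\rho(S_i)\ \text{ in }\overline Q_i,\\
h^N\rho_h\le C_N\mu_i,\qquad\frac{h^N}{\rho_h}\le C_N\int_{B_i}\frac1\rho\qquad\text{in }Q_i(3),\\
|\rho_h-\hat\rho_i|+h|\nabla\rho_h|\le C_Nh^{1-N}v_i\qquad\text{in }Q_i(3).
\end{gathered}
\end{equation}

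\begin{lemma}\label{LemBad}
Let $\Lambda\ge4\sqrt N$. Then $\sqrt{\rho_h}\,\nabla u_h\to\sqrt\rho\,\nabla u$ in $L^2(\Omega)^N$ and $\int_{\Sigma^0}|u_h^+-u_h^-|\to0$. In the $BV$ case
$$\beta(\Lambda):=\limsup_{h\to0}\frac1h\sum_{i\ \mathrm{bad}}\rho(S_i)\longrightarrow0\qquad\text{as }\Lambda\to\infty.$$
\end{lemma}

\begin{proof}
Almost every $x$ is a Lebesgue point of $\rho$, $\nabla u$ and $\rho|\nabla u|^2$ at which $\rho(x)>0$ and $u$ is differentiable in the $L^1$ sense. At such a point, for $|x_j-x|=O(h)$, both $c_j$ and $\hat u_j$ are equal to $u(x)+\nabla u(x)\cdot(x_j-x)+o(h)$, since the only median of an affine function on a cube is its value at the centre. Thus for small $h$ the cube $Q_i$ containing $x$ has a good index, and $\nabla u_h(x)\to\nabla u(x)$. By \eqref{uh1} and \eqref{rhoh}, $\rho_h|\nabla u_h|^2$ is dominated by a constant times a mollification of $\rho(1+|\nabla u|^2)$, so it is equi-integrable. This proves the first convergence. We have also shown that $h^N\#\{i\text{ bad}\}\to0$. So \eqref{uh2} gives $\int_{\Sigma^0}|u_h^+-u_h^-|\le C\sum_{i\text{ bad}}L_i^*\to0$.

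In the $BV$ case write $D\rho=\nu_\rho|D\rho|$ and $X_i=|D\rho|(B_i)-|D\rho(B_i)|$. If $\zeta$ is a continuous field with compact support and $|\zeta|\le1$, then $X_i\le\int_{B_i}(1-\zeta(x_i)\cdot\nu_\rho)\,d|D\rho|$. Hence $\limsup_h\sum X_i\le C_N\int_O(1-\zeta\cdot\nu_\rho)\,d|D\rho|$, and so $\sum X_i\to0$. It is now enough to show that for every $\e>0$ there is $k$ such that, for $\Lambda\ge k$, every bad index satisfies
$$\rho(S_i)/h\le\e|D\rho|(B_i)+kX_i.$$

Suppose not. After rescaling we get pairs $(\rho_k,u_k)$ on fixed cubes $S\subset B$, with $h=1$, such that
$$\rho_k(S)=1,\qquad|D\rho_k|(B)\le1/\e,\qquad|D\rho_k|(B)-\nu_k\cdot D\rho_k(B)\le1/k$$
for some unit vectors $\nu_k$, and for some $|j|\le3$ either
$$|c_j-\hat u_0|>k\int_B|\nabla u_k|\qquad\text{or}\qquad\rho_k(B)|c_j-c_0|^2>k^2\int_B\rho_k|\nabla u_k|^2.$$
The weights $\rho_k$ are bounded in $BV(B)$ and hence equi-integrable. The sets $\{u_k\ge c_j\}$ and $\{u_k\le c_j\}$ have $\rho_k$-measure at least $1/2$, so their Lebesgue measures are bounded from below. By the Poincar\'e inequality the first alternative fails for large $k$.

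In the second alternative let $t=(c_j+c_0)/2$ and $a=|c_j-c_0|/2$, and put
$$w_k^\pm=\min\{(u_k-t)^\pm/a,1\},\qquad\phi_k^\pm=\rho_kw_k^\pm.$$
Then $\int_B\phi_k^\pm\ge1/2$, $\phi_k^+\phi_k^-=0$ and $\int_B\rho_k|\nabla w_k^\pm|\le2\rho_k(B)/k\to0$. The measure $D\rho_k-\nu_k|D\rho_k|$ has total variation at most $(2/(\e k))^{1/2}$. By \eqref{prod}, along a subsequence $\nu_k\to\nu$ and $\phi_k^\pm\to\phi^\pm$ in $L^1(B)$, where $D\phi^\pm$ is $\nu$ times a nonnegative measure. So $\phi^+$ and $\phi^-$ are nonnegative, nonzero, nondecreasing functions of $x\cdot\nu$. Both are positive where $x\cdot\nu$ is close to its supremum on $B$. This contradicts $\phi^+\phi^-=0$.
\end{proof}

\textit{Slices.} From now on $\Lambda\ge4\sqrt N$, and $\beta(\Lambda)<1$ in the $BV$ case. Define
$$(b_i,p_i)=\begin{cases}(c_i,\min\{\mu_i,hv_i\})&\text{if $i$ is good},\\ (\hat u_i,\mu_i)&\text{if $i$ is bad},\end{cases}\qquad\tau_i=h(E_i/p_i)^{1/2}.$$
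We have $\int_{A_i}\rho\min\{|u-b_i|,\tau_i\}^2\le Ch^2E_i$. This is trivial if $p_i=\mu_i$ and follows from Lemma \ref{LemP} otherwise. Since $\mu_i\le C_N(\rho(S_i)+hv_i)$ by the Poincar\'e inequality, in the $BV$ case we also have, for small $h$,
\begin{equation}\label{sump}
\sum_i(v_i+p_i/h)\le C.
\end{equation}

By Fubini's theorem, slicing and Chebyshev's inequality, there is a set of positive measure of radii $r_i\in(1/2,1)$ such that on every face $F$ of $Q_i(r_i)$ we have $u\in W^{1,1}(F)$, $|u|\le\|u\|_{L^\infty(B_i)}$ and
\begin{equation}\label{slice}
\begin{gathered}
h\int_F\rho\le C\rho(Q_i(1)),\qquad h\int_F\frac1\rho\le C\int_{B_i}\frac1\rho,\qquad h\int_F\frac{|s|^2}\rho\le Cn_i,\\
h\int_F\rho\Big(|\nabla u|^2+h^{-2}\min\{|u-b_i|,\tau_i\}^2\Big)\le CE_i,\\
\|u-b_i\|_F\le CL_i,\qquad\|\rho-\hat\rho_i\|_F\le Cv_i.
\end{gathered}
\end{equation}
Here $\|\phi\|_F=\int_F|\phi|+h|D\phi|(F)$, the variation being taken in the relatively open face. By the trace inequality, $h\int_{\partial F}|\phi|\le C_N\|\phi\|_F$.

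Order the indices lexicographically, and let $P_i=Q_i(r_i)\setminus\bigcup_{j<i}\overline{Q_j(r_j)}$. These sets form a polyhedral partition. An \emph{edge} is a triple $e=(i,j,F)$, where $i<j$, $|i-j|=1$ and $F$ is a face of $Q_i(r_i)$. We put $F_e=F\cap\partial P_i\cap\partial P_j$. Up to null sets, the boundary of each cell $P_i$ is the disjoint union of the sets $F_e$ over the edges having $i$ as one of their two ends.

Let $\nu_i$ be the outer normal of $P_i$. We may assume that
\begin{equation}\label{cell}
\int_{\partial P_i}\Phi(u)\,s\cdot\nu_i+\int_{P_i}\gamma\,\Phi(u)\ge-\int_{P_i}|s||\nabla u|
\end{equation}
for all nondecreasing $1$-Lipschitz $\Phi$. Indeed, \eqref{bal} gives $\div(\Phi(u)s)+\gamma\Phi(u)\ge-|s||\nabla u|$ in the sense of distributions. We mollify this inequality and integrate it over $P_i$. A subsequence of the mollified fields converges in $L^1$ on almost every coordinate hyperplane. It suffices to consider a countable dense family of $\Phi$, so only a null set of radii has to be excluded. Taking arbitrary constants for $\Phi$, we find
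\begin{equation}\label{kirch}
\int_{\partial P_i}s\cdot\nu_i+\gamma_i=0,\qquad\text{where }\gamma_i=\int_{P_i}\gamma.
\end{equation}

Our next step is to produce the cross-sections of the wires.

\begin{lemma}\label{LemPat}
For every face $F$ of $Q_i(r_i)$ there are a step function $q_F:\R\to b_i+\tau_i\Z$, a positive smooth function $\rho_F$ on $\overline F$, and a function $u_F:F\to b_i+\tau_i\Z$, constant on each cell of a finite polyhedral partition, with the following properties. Let $\Sigma_F$ be the jump set of $u_F$, and let $Z_F=\{u_F\ne b_i\}$ if $i$ is good, $Z_F=F$ if $i$ is bad. Then
\begin{enumerate}
\item[(i)] $\int_F\rho|u-q_F(u)|^2\le ChE_i$ and $h\int_{F\cap\{q_F(u)\ne b_i\}}\rho\le Cp_i$;
\item[(ii)] $\int_{\{u_F=t\}}\rho_F\ge\frac12\int_{F\cap\{q_F(u)=t\}}\rho$ for every $t$;
\item[(iii)] $|u_F|\le\|u\|_{L^\infty(B_i)}$, all jumps of $u_F$ have size $\tau_i$, and $\|u_F-b_i\|_F\le CL_i$;
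\item[(iv)] $h\int_F\rho_F\le C\mu_i$ and $h\int_F1/\rho_F\le C\int_{B_i}1/\rho$;
\item[(v)] $\|\rho_F-\hat\rho_i\|_F+\|\rho_F\chi_{Z_F}\|_F+h\int_{\Sigma_F}\rho_F\le C(v_i+p_i/h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $i$. For $0<\vartheta<1$ let $q_\vartheta$ be the step function which equals $b$ near $b$ and increases by $\tau$ at each of the levels $b\pm(k+\vartheta)\tau$, $k=1,2,\dots$ The value $q_\vartheta(t)$ lies between $b$ and $t$, and $|t-q_\vartheta(t)|\le2\min\{|t-b|,\tau\}$. Let $\Theta=F\cap\{|u-b|\ge\tau\}$. Since $h^2E=\tau^2p$, \eqref{slice} gives
$$h\int_\Theta\rho\le Cp,\qquad\int_\Theta\rho|\nabla u|\le C\tau p/h^2.$$
In particular (i) holds for every $q_\vartheta$.

There are positive smooth $\rho_k$ and continuous piecewise affine $u_k$, with $|u_k|\le\|u\|_{L^\infty(B)}$, such that $\rho_k^{\pm1}\to\rho^{\pm1}$ in $L^1(F)$, $u_k\to u$ in $W^{1,1}(F)$ and a.e., and
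$$\limsup_k\int_F|\nabla\rho_k|\le|D(\rho|_F)|(F),\qquad\limsup_k\int_{\{|u_k-b|>\tau\}}\rho_k|\nabla u_k|\le\int_\Theta\rho|\nabla u|.$$
If $\rho$ is non-degenerate, any standard approximation preserving its bounds will do. In general we first truncate $\rho$ from above and below and use a diagonal argument.

Let $\Sigma_k(\vartheta)$ be the jump set of $q_\vartheta(u_k)$. By the coarea formula,
$$\limsup_k\int_0^1\Big(\frac{h^2}p\int_{\Sigma_k(\vartheta)}\rho_k+\frac{h\tau}L\,\HH^{N-2}(\Sigma_k(\vartheta))\Big)\,d\vartheta\le C.$$
By Fatou's lemma, for a set of $\vartheta$ of positive measure the integrand is at most $2C$ along a subsequence. We choose such a $\vartheta$ so that none of the levels is taken by $u$ on a set of positive measure, or by some $u_k$ at a vertex. Then $\int_{\{q_\vartheta(u_k)=t\}}\rho_k\to\int_{\{q_\vartheta(u)=t\}}\rho$ for each of the finitely many values $t$ that occur. Put $q_F=q_\vartheta$, $\rho_F=\rho_k$ and $u_F=q_\vartheta(u_k)$ with $k$ large in the subsequence. Properties (ii)--(v) follow from \eqref{slice}. For the middle term in (v) we use $h\int_{Z_F}\rho_F\le Cp$ and $|D(\rho_F\chi_{Z_F})|(F)\le\int_F|\nabla\rho_F|+\int_{\Sigma_F}\rho_F$.
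\end{proof}

\textit{The Network.} For each edge $e=(i,j,F)$ choose a point $a_e$ near the midpoint of $[x_i,x_j]$, and for each $i$ choose a point $a_i\in Q_i(1/4)\setminus\{x_i\}$. We do this once for $h=1$, periodically, labelling the faces by their normals, and then rescale. Since $N\ge3$, by general position we can arrange that the segments $[x_i,a_e]$, $[a_e,x_j]$, $[x_i,a_i]$ meet only at common endpoints. For each edge we also fix, periodically, a polygonal path in $Q_i(2)$ from $a_i$ to $a_j$ which avoids all the segments of the first two kinds.

Let $\Psi_e$ be a similarity of ratio $\theta$ which maps $F$ onto an $(N-1)$-cube centred at $a_e$ and orthogonal to $x_j-x_i$. The \emph{cable} $K_e$ is the double pyramid consisting of the points
$$x=x_l+\lambda\big(\Psi_e(z)-x_l\big),\qquad l\in\{i,j\},\quad0<\lambda\le1,\quad z\in F.$$
The \emph{tap} $K_i$ is the pyramid with vertex $x_i$ whose base is an $(N-1)$-cube of side $\theta h$ centred at $a_i$ and orthogonal to $a_i-x_i$. It carries analogous coordinates $(\lambda,z)$. For small $\theta$ the closures of the cables and taps meet only at lattice points, the chosen paths avoid the closed cables, $\overline K_e\subset Q_i(2)$, and $\overline K_i\subset Q_i$.

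In these coordinates the volume element is comparable to $h(\theta\lambda)^{N-1}d\lambda\,dz$, the area element of the cone over an $(N-2)$-dimensional polyhedron is comparable to $h(\theta\lambda)^{N-2}d\lambda\,d\HH^{N-2}$, and $|\nabla\lambda|\le C/h$, $|\nabla z|\le C/(\theta\lambda)$. Since $\int_0^1\lambda^{-1/2}d\lambda<\infty$ and $\theta^{N-2}\le\theta$, we obtain two rules. If $|\psi|+\lambda|\psi'|\le C\lambda^{3/2-N}$, then
\begin{equation}\label{rules}
\begin{gathered}
\big|D\big(\phi(z)\psi(\lambda)\chi_{K_e}\big)\big|(\R^N)\le C\theta\|\phi\|_F,\\
\int_{\{z\in\Sigma'\}}|\phi(z)\psi(\lambda)|\le C\theta h\int_{\Sigma'}|\phi|
\end{gathered}
\end{equation}
for piecewise Lipschitz $\phi$ and $(N-2)$-dimensional polyhedral $\Sigma'\subset\overline F$. The same holds for the taps.

The \emph{wires} of $K_e$ are its subsets $\{z\in Z_F,\ u_F(z)=t\}$. We put $\tilde u=u_F(z)$ in the wires and $\tilde u=u_h$ elsewhere. We also put
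$$\pi_i=\min\{p_i,\rho(Q_i(1))\},\qquad\kappa_i=h^{-N}\sum_{|j-i|\le1}\pi_j,$$
$$\tilde\rho=\begin{cases}
\rho_F(z)\lambda^{3/2-N}&\text{in the wires of }K_e,\\
\rho_F(z)&\text{in the rest of }K_e,\\
\rho_h+\kappa_i\lambda^{3/2-N}&\text{in }K_i,\\
\rho_h&\text{elsewhere}.
\end{cases}$$
Let $K$ be the union of the cables and taps. Let $\Sigma$ be the union of the boundaries of the wires and of the part of $\Sigma^0$ outside the wires. Then $\tilde u$ is continuous outside $\Sigma$. Note that $\Sigma^0$ meets neither the taps nor the cables with good $i$, and that the other cables consist entirely of wires.

\begin{lemma}\label{LemNet}
We have $|K|\le C\theta$ and
\begin{equation}\label{net1}
\int_K\Big(\tilde\rho+\rho_h+\frac{\omega^2}{\tilde\rho}+\frac1{\rho_h}+\tilde\rho|\nabla\tilde u|^2\Big)+\int_\Sigma\omega|\tilde u^+-\tilde u^-|\le C\theta+o(1).
\end{equation}
In the $BV$ case
\begin{equation}\label{net2}
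|D(\tilde\rho-\rho_h)|(\Omega)+\int_\Sigma(\tilde\rho^++\tilde\rho^-)\le C\theta+C_N\beta(\Lambda)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Let $e=(i,j,F)$. By Lemma \ref{LemPat}(iv) and \eqref{rhoh}, the integral of $\tilde\rho+\rho_h$ over $K_e$ is at most $C\theta\mu_i$, and over $K_i$ it is at most $C\theta\rho(S_i)$. The integrals of $1/\tilde\rho+1/\rho_h$ over both sets are at most $C\theta\int_{B_i}1/\rho$. The gradient of $\tilde u$ vanishes in the wires and outside $U$, so \eqref{uh1} gives $\int_K\tilde\rho|\nabla\tilde u|^2\le C\theta\sum E_i$.

If $i$ is good, then in a wire $|u_F-c_i|\ge\tau_i\ge h(E_i/\mu_i)^{1/2}$. Hence $|u_F-u_h|\le C|u_F-b_i|$ there, by \eqref{uh1}. If $i$ is bad, the wires touch the background only over $\partial F$, and $|u_F-u_h|\le|u_F-b_i|+Ch^{1-N}L_i^*$ by \eqref{uh2}. In both cases Lemma \ref{LemPat}(iii), the trace inequality and \eqref{rules} give
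$$\int_{\Sigma\cap\overline K_e}|\tilde u^+-\tilde u^-|\le C\theta L_i^*.$$
Since $\omega$ is uniformly continuous, \eqref{omega} implies
$$\sum_i\Big(\sup_{B_i}\omega^2\int_{B_i}\frac1\rho+L_i^*\sup_{B_i}\omega\Big)\le C+o(1).$$
Summing, and using Lemma \ref{LemBad} on $\Sigma^0$, we obtain \eqref{net1}.

In $K_e$ we write
$$\tilde\rho-\rho_h=(\rho_F-\hat\rho_i)+\rho_F\chi_{Z_F}(\lambda^{3/2-N}-1)+(\hat\rho_i-\rho_h).$$
By Lemma \ref{LemPat}(v), \eqref{rules} and \eqref{rhoh}, each term, extended by zero, has total variation at most $C\theta(v_i+p_i/h)$. The same bound holds for $\int(\tilde\rho^++\tilde\rho^-)$ over the boundaries of the wires. Here, for the outer trace over $\partial F\cap\overline Z_F$, we use $\rho_h\le\rho_F+|\rho_F-\hat\rho_i|+|\hat\rho_i-\rho_h|$. The tap $K_i$ contributes at most $C\theta\kappa_ih^{N-1}\le C\theta\sum_{|j-i|\le1}p_j/h$. Finally $\int_{\Sigma^0}\rho_h\le C_Nh^{-1}\sum_{i\text{ bad}}\rho(S_i)$. Now \eqref{net2} follows from \eqref{sump}.
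\end{proof}

\textit{The Currents.} For $e=(i,j,F)$ put
$$J_{e,t}=\int_{F_e\cap\{q_F(u)=t\}}s\cdot\nu_i.$$
Set $J_e=J_{e,b_i}$ if $i$ is good and $J_e=0$ if $i$ is bad. The current $J_e$ will pass through the background, and all the other currents through the wires. We define $\tilde s$ as the sum of three families of fields.

(a) \emph{Wires.} For a wire with potential $t$, choose a smooth function $\phi$ with compact support in the interior of $\{u_F=t\}$ such that $\int\phi=J_{e,t}$ and
$$\int\frac{\phi^2}{\rho_F}\le2J_{e,t}^2\Big(\int_{\{u_F=t\}}\rho_F\Big)^{-1}\le4\int_{F\cap\{q_F(u)=t\}}\frac{|s|^2}\rho.$$
The first inequality is achieved by approximating a multiple of $\rho_F$. The second follows from Lemma \ref{LemPat}(ii), which also shows that the wire is present whenever $J_{e,t}\ne0$. Take the field which carries the flux $\phi(z)\,dz$ from $x_i$ to $x_j$ along the broken lines $z=\mathrm{const}$. Its divergence is $J_{e,t}(\delta_{x_i}-\delta_{x_j})$ and its modulus is at most $C_\theta|\phi(z)|\lambda^{1-N}$. So the total energy $\int|\cdot|^2/\tilde\rho$ of these fields in $K_e$ is at most $C_\theta n_i\int_0^1\lambda^{-1/2}d\lambda$.

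(b) \emph{Taps.} Take a radial field of unit flux issuing from $x_i$, homogeneous of degree $1-N$, smooth away from $x_i$ and supported in a cone narrower than $K_i$. Cut it off between $\lambda=1/2$ and $\lambda=3/4$. This gives a field $Y_i$ with $\div Y_i=\delta_{x_i}-\psi_i$, where $0\le\psi_i\le C_\theta h^{-N}$ and $\int\psi_i=1$. Let $-T_i$ be the total current leaving $x_i$ through the wires. We use the field $T_iY_i$. By \eqref{slice} and Lemma \ref{LemPat}(i), $T_i^2\le Ch^{-2}\sum_{|j-i|\le1}\pi_jn_j$. So its energy is at most
$$C_\theta T_i^2h^{2-N}/\kappa_i\le C_\theta\sum_{|j-i|\le1}n_j.$$

(c) \emph{Background.} Using the path from $a_i$ to $a_j$, we find a field $V_e$ with $\div V_e=\psi_i-\psi_j$ and $|V_e|\le C_\theta h^{1-N}$, whose support is a compact subset of $Q_i(2)$ disjoint from all closed cables. We use the field $J_eV_e$. We have $\tilde\rho\ge\rho_h$ on its support and $J_e^2\le Ch^{-2}\rho(Q_i(1))n_i$. By \eqref{rhoh} its energy is at most $C_\theta n_i$. If $J_e\ne0$, then $i$ is good and the support does not meet $\Sigma^0$.

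The support of $\tilde s$ meets $\Sigma$ only at lattice points. By \eqref{kirch}, $T_i=\gamma_i+\sum_e\pm J_e$, where the sum is over the edges at $i$ and the sign is $+$ if $i$ is the first index of $e$. Therefore
\begin{equation}\label{flux}
-\div\tilde s=\sum_i\gamma_i\psi_i,\qquad\int|\tilde s|^2/\tilde\rho\le C_\theta\eta^2.
\end{equation}

To restore the sources, let $\gamma^h$ be the truncation of $\gamma$ at the levels $\pm h^{-1/2}$. Solving the divergence equation in each $\overline{Q_i(1)}$, we find $w_h$ with
$$-\div w_h=\sum_i\Big(\gamma^h\chi_{P_i}-\psi_i\int_{P_i}\gamma^h\Big),\qquad|w_h|\le C_\theta\sqrt h.$$
The function $g'=-\div(\sigma_0+w_h+\tilde s)$ is bounded, and
\begin{equation}\label{source}
\|g'-g\|_{L^1(\Omega)}\le2\|\gamma-\gamma^h\|_{L^1(O)}=o(1).
\end{equation}

\bigskip

\textit{The Junctions.} The \emph{terminals} at $x_i$ are the tap $K_i$ and the connected components of the interiors of the wires ending at $x_i$. Near $x_i$ they are disjoint open connected polyhedral cones. Each terminal has a potential $t_a$, equal to $u_h(x_i)$ for the tap, and an outgoing current $j_a$. We have $\sum_aj_a=0$. The next lemma is the point where the entropy inequalities are used.

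\begin{lemma}\label{LemDisc}
There are $\Delta_i\ge0$ with $\sum_i\Delta_i\le C\eta+o(1)$ such that the terminals at $x_i$ satisfy $\sum_aj_a\Phi(t_a)\ge-\Delta_i$ for all nondecreasing $1$-Lipschitz $\Phi$.
\end{lemma}

\begin{proof}
The sum $\sum_aj_a\Phi(t_a)$ is obtained from the left-hand side of \eqref{cell} by three substitutions. First we replace $u$ by $q_F(u)$ on each $F_e$. For $e=(k,l,F)$ the error is at most $\int_F|s||u-q_F(u)|\le C(n_kE_k)^{1/2}$. Next, if $k$ is good, we replace $\Phi(c_k)$ by $\Phi(u_h(x_i))=\Phi(c_i)$ in the term $\pm J_e\Phi(c_k)$. By \eqref{good} the error is at most $|J_e||c_k-c_i|\le C(n_kE_k)^{1/2}$. Finally we replace $u$ by $u_h(x_i)$ in the integral over $P_i$. The sum of the last errors over $i$ is $o(1)$, because $\sum_iu_h(x_i)\chi_{P_i}$ is uniformly bounded and, by \eqref{uh2}, its difference from $u$ tends to zero in $L^1$. It remains to note that $\sum_k(n_kE_k)^{1/2}+\int_O|s||\nabla u|\le C\eta$.
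\end{proof}

\begin{lemma}\label{LemJun}
Fix $h$, $i$ and $\e>0$, and let $D_r=x_i+(-r,r)^N$. For small $r$ one can modify $\tilde\rho$, $\tilde u$, $\tilde s$ and $\Sigma$ in $D_{2r}$ so that the following holds. Near $x_i$ the functions $\tilde\rho$, $\tilde u$ and the set $\Sigma$ satisfy the assumptions of Lemma \ref{LemLayer}, and $\tilde s$ is bounded, divergence free and zero near $\Sigma$. Moreover
\begin{equation}\label{jun}
\int_{D_r}\tilde\rho^{-1}|\tilde s-\tilde\rho\nabla\tilde u|^2\le4\Delta_i+\e.
\end{equation}
Outside $D_r$, $\tilde\rho$ and $\tilde s$ are unchanged and $|\nabla\tilde u|$ stays bounded as $r\to0$. The function $\tilde u$ stays bounded, and
\begin{equation}\label{jun2}
\int_{D_{2r}}(\tilde\rho+\tilde\rho^{-1})+|D\tilde\rho|(D_{2r})+\int_{\Sigma\cap D_{2r}}(1+\tilde\rho^++\tilde\rho^-)\longrightarrow0\qquad\text{as }r\to0.
\end{equation}
\end{lemma}

\begin{proof}
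Using a cut-off function, we first make $u_h$ equal to $u_h(x_i)$ in $D_r$, without changing it outside $D_{2r}$ and with a Lipschitz constant independent of $r$. Then each terminal has constant potential in $D_r$. Number the terminals so that $t_1\le\dots\le t_n$, and put $M_a=\sum_{b>a}j_b$. Apply Lemma \ref{LemDisc} with $\Phi'$ equal to the characteristic function of the union of those intervals $(t_a,t_{a+1})$ for which $M_a<0$. Summation by parts gives
\begin{equation}\label{abel}
\sum_{a<n}M_a^-(t_{a+1}-t_a)\le\Delta_i,\qquad M_a^-=\max\{-M_a,0\}.
\end{equation}

We build a model in $D=(-1,1)^N$, with $x_i$ placed at the origin. Near $x_i$ the field $\tilde s$ is radial and homogeneous of degree $1-N$, so it and the terminals extend to $D$ by homogeneity. Place $n-1$ disjoint closed boxes $R_1,\dots,R_{n-1}$ in $\frac14D$. Since $N\ge3$, by means of thin tubes we can find disjoint open connected polyhedral sets $\Pi_1,\dots,\Pi_n$ in $D\setminus\bigcup R_a$ with two properties. The set $\Pi_a$ contains the part of the $a$-th terminal in $D\setminus\frac12\overline D$. The box $R_a$ is prolonged beyond two opposite faces by boxes lying in $\Pi_a$ and $\Pi_{a+1}$ respectively. Let the potential be $t_a$ in $\Pi_a$, and let it pass affinely from $t_a$ to $t_{a+1}$ in $R_a$.

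Multiply $\tilde s$ by a smooth function equal to $0$ near $\frac12\overline D$ and to $1$ near $\partial D$. For each $a<n$ add a smooth field parallel to the axis of $R_a$, which carries the current $M_a$ through $R_a$ from $\Pi_a$ to $\Pi_{a+1}$, vanishes near the lateral faces, and is cut off in the two prolongations. The divergence of the sum has compact support in $\bigcup\Pi_a$, and its integral over $\Pi_a$ is $j_a+M_a-M_{a-1}=0$. We remove it by adding bounded fields with compact support in the sets $\Pi_a$.

Give $R_a$ a constant weight, and let $k_a$ be its conductance, that is, weight times cross-section divided by length. By taking the current density close to a constant in $L^2$, we make the contribution of $R_a$ to \eqref{jun} arbitrarily close to
$$\big(M_a-k_a(t_{a+1}-t_a)\big)^2/k_a.$$
The infimum of this expression over $k_a>0$ is $4M_a^-(t_{a+1}-t_a)$. We choose $k_a$, then the fields, and then a constant weight in the sets $\Pi_a$ so large that their contribution is negligible. By \eqref{abel} the total is at most $4\Delta_i+\e$.

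Now scale the model to $D_r$, multiplying its weights by $r^{2-N}$ and its field by $r^{1-N}$. This leaves the integral in \eqref{jun} unchanged, and the field agrees with $\tilde s$ near $\partial D_r$. In the rest of $D_r$ take the weight $1$, the potential $u_h(x_i)$ and the field $0$. In $\overline D_r$ let $\Sigma$ consist of the boundaries of the sets $\Pi_a$ and $R_a$, except for the open end faces of the $R_a$ and the open parts of $\partial D_r$ inside the terminals. The new weights are $O(r^{2-N})$ and the old ones are $O(|x-x_i|^{3/2-N})$. So the expression in \eqref{jun2} is $O(r^{1/2})$.
\end{proof}

We can now collect the estimates.

\begin{proposition}\label{PropMain}
Let $N\ge3$, let $(\rho,u,\sigma,g)$ be a balanced system on $O$, and let $\e>0$. There are a non-degenerate weight $\rho'\in BV(\Omega)$, a smooth function $u'$ vanishing near $\Gamma_D$, and a bounded field $\sigma'$ vanishing near $\Gamma_N$, with $g'=-\div\sigma'$ bounded in $\Omega$, such that
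\begin{gather*}
d(\rho',\rho)+\|u'-u\|_{L^1(\Omega)}+\|g'-g\|_{L^1(\Omega)}\le\e,\\
G(\rho',u',\sigma')\le4G(\rho,u,\sigma)+\e.
\end{gather*}
In the $BV$ case, in addition, $|D\rho'|(\Omega)\le|D\rho|(O)+\e$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{LemJun} at the lattice points, with tolerance $h^{N+1}$. Then apply Lemma \ref{LemLayer} to $\tilde\rho$, $\tilde u$, $\Sigma$ and $\omega$, with tolerance $h$, and with $\delta$ so small that $\tilde s=0$ in $\Sigma_\delta$. Call the results $\rho'$ and $u'$, and put $\sigma'=\sigma_0+w_h+\tilde s$. For small $h$ all potentials vanish near $\Gamma_D$, all fields vanish near $\Gamma_N$, and $|\sigma_0+w_h|\le\omega$. Below, $o(1)$ refers to the successive limits $\delta\to0$, $r\to0$, $h\to0$. From \eqref{net1}, \eqref{net2}, \eqref{source}, \eqref{jun2} and Lemma \ref{LemLayer} we get
\begin{gather*}
d(\rho',\rho)+\|u'-u\|_{L^1(\Omega)}+\|g'-g\|_{L^1(\Omega)}\le C\theta+o(1),\\
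|D\rho'|(\Omega)\le|D\rho|(O)+C_N\beta(\Lambda)+C\theta+o(1).
\end{gather*}

We split the integral $G(\rho',u',\sigma')$ into three parts. The layer $\Sigma_\delta$ contributes at most $C\theta+o(1)$, by Lemma \ref{LemLayer} and \eqref{net1}. The junction cubes contribute at most $8\sum\Delta_i+o(1)\le C\eta+o(1)$. The remaining set contributes at most
$$2\int_{\Omega\setminus K}\frac{|\sigma_0+w_h-\rho_h\nabla u_h|^2}{\rho_h}+4\int_K\Big(\frac{\omega^2}{\tilde\rho}+\tilde\rho|\nabla\tilde u|^2\Big)+2\int\frac{|\tilde s|^2}{\tilde\rho}+o(1),$$
where the functions are those defined before Lemma \ref{LemJun} was applied. By Lemma \ref{LemBad} the first term is at most $2G(\rho,u,\sigma_0)+o(1)\le4G(\rho,u,\sigma)+4\eta^2+o(1)$. Using \eqref{net1} and \eqref{flux} for the other two, we arrive at
$$G(\rho',u',\sigma')\le4G(\rho,u,\sigma)+C\theta+C_\theta\eta+o(1).$$
It remains to choose $\Lambda$, $\theta$, $\eta$, $h$, $r$, $\delta$ in this order.
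\end{proof}

\section{Attainable Solutions and the Relaxed Problem}

We begin with the stability of entropy solutions, which holds in every dimension.

\begin{lemma}\label{LemComp}
Let $\rho_k,\rho$ be weights with $d(\rho_k,\rho)\to0$, and let $y_k$ be entropy solutions for $\rho_k$. Then a subsequence converges strongly in $L^2(\Omega)$ to an entropy solution $y$ for $\rho$, and $\rho_k\nabla y_k\rightharpoonup\rho\nabla y$ in $L^1(\Omega)^N$.
\end{lemma}

\begin{proof}
By \eqref{defect}, $\|y_k\|_{\rho_k}\le\|f\|_{L^2}$. Since $\rho_k^{\pm1/2}\to\rho^{\pm1/2}$ in $L^2(\Omega)$, along a subsequence $y_k\to y$ a.e. and weakly in $W^{1,1}(\Omega)$, $\sqrt{\rho_k}\nabla y_k\rightharpoonup\sqrt\rho\nabla y$ in $L^2$, and $\rho_k\nabla y_k\rightharpoonup\rho\nabla y$ in $L^1$. In particular $y\in W_\rho$. Taking $\varphi=1$ in \eqref{ent}, and for $\Phi$ truncations of $(|t|-M)^+\operatorname{sign}t$, we get
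$$\|(|y_k|-M)^+\|_{L^2}\le\|(|f|-M)^+\|_{L^2}.$$
So the functions $y_k^2$ are equi-integrable and $y_k\to y$ in $L^2(\Omega)$. For smooth $\Phi$, the left-hand side of \eqref{ent} is
$$\int_\Omega\Phi(y_k)\rho_k\nabla y_k\cdot\nabla\varphi+\int_\Omega\big|(\varphi\Phi'(y_k)\rho_k)^{1/2}\nabla y_k\big|^2.$$
The first term converges. In the second, the field under the square converges weakly in $L^2$ to the corresponding field for $(\rho,y)$. Hence \eqref{ent} passes to the limit.
\end{proof}

\begin{lemma}\label{LemExt}
Let $y$ be an entropy solution for $\rho$, and let $\e>0$. There is a balanced system $(\rho_*,u,\sigma,g)$ on some $O\supset\overline\Omega$ such that
$$d(\rho_*,\rho)+\|u-y\|_{L^1(\Omega)}+\|g+u-f\|_{L^1(\Omega)}+G(\rho_*,u,\sigma)\le\e.$$
If $\rho\in BV(\Omega)$, we can also require $|D\rho_*|(O)\le|D\rho|(\Omega)+\e$.
\end{lemma}

\begin{proof}
In $\Omega$ put $\sigma=\rho\nabla y$ and $g=f-y$, and let $u$ be the truncation of $y$ at the levels $\pm M$. For large $M$ both $\|u-y\|_{L^1}$ and $G(\rho,u,\sigma)$ are small.

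A bounded Lipschitz domain admits a field $\mathbf n\in C_0^\infty(\R^N;\R^N)$ such that $(x,t)\mapsto x+t\mathbf n(x)$ is a bi-Lipschitz map of $\partial\Omega\times(-t_0,t_0)$ onto a neighbourhood of $\partial\Omega$, with $t<0$ corresponding to points of $\Omega$ (see \cite[Section 4]{HMT}). This collar is the disjoint union of open collars of $\Gamma_D$ and $\Gamma_N$. Let $R$ be the reflection $t\mapsto-t$ in it. Outside $\Omega$ we extend $\rho$ by $\rho\circ R$. If $\rho\in BV(\Omega)$, the extension is $BV$ and its two traces agree, so $|D\rho|(\partial\Omega)=0$. Beyond $\Gamma_N$ we extend $(u,\sigma,g)$ by $(u\circ R,0,0)$. Beyond $\Gamma_D$ we extend it by
$$\big(0,\ -|\det\nabla R|\,(\nabla R)^{-1}\sigma\circ R,\ -|\det\nabla R|\,g\circ R\big).$$
If $\Phi(0)=0$, the exterior does not contribute to \eqref{bal}, which then follows from \eqref{ent}. It remains to check \eqref{bal} for constant $\Phi$, that is, $-\div\sigma=g$. This is clear away from $\Gamma_D$. For $\varphi$ supported in the collar of $\Gamma_D$ it follows by testing the equation in $\Omega$ with $\varphi-\varphi\circ R$, which vanishes on $\Gamma_D$.

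Now let $\Psi=\mathrm{id}+t\mathbf n$ with small $t>0$, and replace $(\rho,u,\sigma,g)$ by
$$\big(\rho\circ\Psi,\ u\circ\Psi,\ \det\nabla\Psi\,(\nabla\Psi)^{-1}\sigma\circ\Psi,\ \det\nabla\Psi\,g\circ\Psi\big).$$
This change of variables preserves \eqref{bal}. Since $\Psi(\partial\Omega)$ lies outside $\overline\Omega$, the new system is balanced on a neighbourhood of $\overline\Omega$. As $t\to0$, the quantities to be estimated converge to their values for $t=0$, and $\limsup|D(\rho\circ\Psi)|(\overline\Omega)\le|D\rho|(\Omega)$. We fix a small $t$ and then a sufficiently small neighbourhood $O$.
\end{proof}

We are now ready for the characterization of attainable solutions.

\begin{theorem}\label{ThMain}
Let $N\ge3$, and let $\Omega\subset\R^N$ be a bounded Lipschitz domain whose boundary is the disjoint union of the closed sets $\Gamma_D$ and $\Gamma_N$. Let $f\in L^2(\Omega)$, and let $\rho>0$ satisfy $\rho,\rho^{-1}\in L^1(\Omega)$. Then $y$ is an attainable solution of \eqref{bvp} if and only if it is an entropy solution.

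Moreover, for every entropy solution $y$ there are non-degenerate weights $\rho_k\in C^\infty(\overline\Omega)$ such that
$$\int_\Omega\rho_k=\int_\Omega\rho,\qquad d(\rho_k,\rho)\to0,\qquad y(\rho_k)\to y\ \text{ in }L^2(\Omega),$$
and, if $\rho\in BV(\Omega)$, also $\int_\Omega|\nabla\rho_k|\to\int_\Omega|D\rho|$.
\end{theorem}

\begin{proof}
Attainable solutions are entropy solutions by Lemma \ref{LemComp}. Conversely, let $y$ be an entropy solution. Lemma \ref{LemExt} and Proposition \ref{PropMain} give non-degenerate weights $\rho_k\in BV(\Omega)$, functions $u_k$ and fields $\sigma_k$ such that $d(\rho_k,\rho)\to0$, $G(\rho_k,u_k,\sigma_k)\to0$, and
$$u_k\to y,\qquad f_k:=u_k-\div\sigma_k\to f\qquad\text{in }L^1(\Omega).$$
If $\rho\in BV(\Omega)$, then also $|D\rho_k|(\Omega)\to|D\rho|(\Omega)$, by the upper bound and lower semicontinuity.

Let $z_k$ be the solution of \eqref{bvp} with weight $\rho_k$ and right-hand side $f_k$. For $v\in W_{\rho_k}$ we have $\int_\Omega f_kv=\int_\Omega(u_kv+\sigma_k\cdot\nabla v)$, and hence
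$$(z_k-u_k,v)_{\rho_k}=\int_\Omega(\sigma_k-\rho_k\nabla u_k)\cdot\nabla v.$$
Therefore $\|z_k-u_k\|_{\rho_k}^2\le G(\rho_k,u_k,\sigma_k)\to0$. Testing the equation for $y(\rho_k)-z_k$ with approximations of its sign gives $\|y(\rho_k)-z_k\|_{L^1}\le\|f-f_k\|_{L^1}$. Thus $y(\rho_k)\to y$ in $L^1(\Omega)$, and by Lemma \ref{LemComp} in $L^2(\Omega)$.

Each $\rho_k$ is the $L^1$ limit of functions in $C^\infty(\overline\Omega)$ with the same bounds and with converging total variations. The corresponding solutions converge to $y(\rho_k)$ by Lemma \ref{LemComp} and uniqueness. So we may assume that $\rho_k$ is smooth. Finally we multiply $\rho_k$ by $\alpha_k=\int_\Omega\rho/\int_\Omega\rho_k\to1$. By the energy estimate this changes the solution by at most $\alpha_k^{-1/2}|\alpha_k-1|\,\|f\|_{L^2}$ in $L^2(\Omega)$.
\end{proof}

In the next statement, convergence of pairs means convergence of the weights in the distance $d$ and of the states in $L^2(\Omega)$.

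\begin{theorem}\label{ThRelax}
Let $N\ge3$, let $\Omega$, $\Gamma_D$, $\Gamma_N$ and $f$ be as in Theorem \ref{ThMain}, and assume that $\RR_{ad}\ne\emptyset$.
\begin{enumerate}
\item[(i)] If $\e_k\to0$, $\rho_k\in\RR_{\e_k}$ and $\sup_kI(\rho_k,y(\rho_k))<+\infty$, then a subsequence of $(\rho_k,y(\rho_k))$ converges to a pair $(\rho,y)\in\Xi_E$ with $\overline I(\rho,y)\le\liminf_kI(\rho_k,y(\rho_k))$.
\item[(ii)] For every $(\rho,y)\in\Xi_E$ there are $\rho_\e\in\RR_\e$ such that $(\rho_\e,y(\rho_\e))\to(\rho,y)$ and $I(\rho_\e,y(\rho_\e))\to\overline I(\rho,y)$ as $\e\to0$.
\end{enumerate}
Consequently $\overline I$ attains its minimum on $\Xi_E$,
$$\lim_{\e\to0}\ \inf_{\rho\in\RR_\e}I(\rho,y(\rho))=\min_{\Xi_E}\overline I,$$
and the minimizers are exactly the limits of asymptotically optimal sequences for the problems \eqref{Pe}.
\end{theorem}

\begin{proof}
For non-degenerate weights $I(\rho,y(\rho))=\overline I(\rho,y(\rho))$. In (i) we pass to a subsequence which realizes the lower limit. The weights are bounded in $BV(\Omega)$, so we may assume that $\rho_k\to\rho$ in $L^1(\Omega)$ and a.e. By Fatou's lemma $\xi_1\le\rho\le\xi_2$, and so $\rho\in\RR_{ad}$. Since $(\rho_k^{-1}-\xi_1^{-1})^+\to0$ in $L^1(\Omega)$, the functions $\rho_k^{-1}$ are equi-integrable and $d(\rho_k,\rho)\to0$. Now (i) follows from Lemma \ref{LemComp}, formula \eqref{Ibar} and the lower semicontinuity of the total variation.

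The weights given by Theorem \ref{ThMain} belong to $\RR_\e$ as soon as $d(\rho_k,\rho)\le\e$. Together with \eqref{Ibar} this proves (ii). The remaining assertions follow from (i) and (ii).
\end{proof}

\section{Examples and the Planar Case}\label{SecEx}

We use a variant of the weights in \cite{CPSC,Zh98,Zh01}. Let $N\ge2$, let $B(r)$ be the ball of radius $r$ centred at $0$, and let $\Omega=B(1)$ and $\Gamma_D=\emptyset$. Let $\CC_1,\dots,\CC_n$ be open convex circular cones with vertex $0$ whose closures meet only at $0$, and let $\CC$ be their union. The weight
$$\rho=|x|^{3/2-N}\ \text{ in }\CC,\qquad\rho=|x|^{1/2}\ \text{ outside }\CC$$
belongs to $BV(\Omega)$. For $v\in W_\rho$, the Cauchy--Schwarz inequality shows that the mean of $v$ on $\CC_a\cap\partial B(r)$ has a limit $\ell_a(v)$ as $r\to0$, and that $\ell_a$ is a bounded functional. The mean oscillation of $v$ on these caps tends to zero along a sequence of radii. Hence $\ell_a(\varphi\Phi(v))=\varphi(0)\Phi(\ell_a(v))$. Let $0\le\zeta_a\le1$ be homogeneous of degree zero, smooth away from $0$, equal to $1$ on $\CC_a$ and to $0$ on the other cones. Then $\zeta_a\in W_\rho$, so the functionals $\ell_a$ are linearly independent.

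Given $J\in\R^n$ with $\sum J_a=0$, define $y\in W_\rho$ by
\begin{equation}\label{ex}
(y,v)_\rho+\sum_aJ_a\ell_a(v)=\int_\Omega fv\qquad\forall v\in W_\rho,
\end{equation}
and put $t_a=\ell_a(y)$. Then $y$ is a weak solution and $\mathcal D(\rho,y)=\sum J_at_a$. It is an entropy solution if and only if $\sum J_a\Phi(t_a)\ge0$ for all nondecreasing $\Phi$. For fixed $J$, every $t\in\R^n$ occurs for some $f\in L^2(\Omega)$. Indeed $t_a=\int_\Omega fz_a+\mathrm{const}$, where the Riesz representatives $z_a$ of the $\ell_a$ are linearly independent.

\begin{example}
For $n=2$ and $J=t=(1,-1)$ we get an entropy solution with $\mathcal D>0$, which is therefore not variational. For $n=3$, $J=(1,1,-2)$ and $t=(1,-1,0)$ we get the variational solution with $V=\ker(\ell_1+\ell_2-2\ell_3)$. It is not an entropy solution, since $\Phi(1)+\Phi(-1)-2\Phi(0)$ can be negative.
\end{example}

\begin{example}
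Let $n=2$, $\xi_1=\xi_2=\rho$, $m=\rho(\Omega)$, $f=0$ and $y_d=z_1-z_2$. By \eqref{defect}, $\Xi_E=\{(\rho,0)\}$. On the other hand all multiples $\alpha y_d$ are weak solutions, and $I(\rho,\alpha y_d)<I(\rho,0)$ for small $\alpha>0$. So the weak optimal solution in the sense of \cite{BK} is not attainable, and its cost is strictly less than $\min_{\Xi_E}\overline I$.
\end{example}

We conclude by showing that the assumption $N\ge3$ cannot be removed from Theorem \ref{ThMain}.

\begin{theorem}
Let $N=2$ and $n=4$, with the sectors numbered in cyclic order. Let $J=(1,1,-1,-1)$, and choose $f$ so that $t=(1,-1,1,-1)$. Then the function $y$ defined by \eqref{ex} is an entropy solution which is not attainable.
\end{theorem}

\begin{proof}
Since $\sum J_a\Phi(t_a)=0$, $y$ is an entropy solution. Suppose that it is attained by $y_k=y(\rho_k)$. These functions are continuous in $\Omega$ by the De Giorgi--Nash theorem. Put $\sigma_k=\rho_k\nabla y_k$ and $g_k=f-y_k$. By Lemma \ref{LemComp}, $y_k\to y$ in $L^2$ and $\sigma_k\rightharpoonup\rho\nabla y$ in $L^1$. For $A=B(2r)\setminus B(r)$ the energy bound gives
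\begin{equation}\label{ann}
\limsup_k\frac1r\Big(\int_{A\cap\CC}|\nabla y_k|+\int_{A\setminus\CC}|\sigma_k|\Big)\le\frac Cr\Big(\int_{A\cap\CC}\frac1\rho+\int_{A\setminus\CC}\rho\Big)^{1/2}\le Cr^{1/4}.
\end{equation}
For almost every $s\in(r,2r)$, with $\nu=x/|x|$, we have
$$\int_{\partial B(s)}\zeta_a\,\sigma_k\cdot\nu=\int_{\Omega\setminus B(s)}(g_k\zeta_a-\sigma_k\cdot\nabla\zeta_a).$$
By \eqref{ann}, and by \eqref{ex} with $v=\zeta_a$, the right-hand side tends to $J_a$, uniformly in $s$, as first $k\to\infty$ and then $r\to0$. In the same limit the mean of $y_k$ on $A\cap\CC_a$ tends to $t_a$. Using \eqref{ann}, the Poincar\'e inequality and Fubini's theorem, we find $k$ and $s$ such that the divergence theorem holds for $\sigma_k$ on $B(s)$ and the arcs $\alpha_a=\CC_a\cap\partial B(s)$ satisfy
$$\sup_{\alpha_a}|y_k-t_a|<\frac12,\qquad\Big|\int_{\alpha_a}\sigma_k\cdot\nu-J_a\Big|<\frac14,\qquad\int_{\partial B(s)\setminus\CC}|\sigma_k|+\int_{B(s)}|g_k|<\frac14.$$

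Let $U$ be the component of $\{y_k>0\}\cap\overline{B(s)}$ which contains $\alpha_3$, and let $v=\chi_U\min\{2y_k,1\}\in W^{1,2}(B(s))$. If $U$ did not contain $\alpha_1$, we would have
$$0\le\int_{B(s)}\sigma_k\cdot\nabla v=\int_{B(s)}g_kv+\int_{\partial B(s)}v\,\sigma_k\cdot\nu\le J_3+\frac12<0.$$
So $\alpha_1$ and $\alpha_3$ are joined by a path in $\overline{B(s)}$ on which $y_k>0$. The same argument, applied to $-y_k$ and $\alpha_2$, joins $\alpha_2$ and $\alpha_4$ by a path on which $y_k<0$. Two such paths in a disc must intersect, and this is a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AFP} L. Ambrosio, N. Fusco, D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.

\bibitem{BK} G. Buttazzo, P. I. Kogut, \emph{Weak optimal controls in coefficients for linear elliptic problems}, arXiv:1012.3290.

\bibitem{CES} M. Camar-Eddine, P. Seppecher, \emph{Closure of the set of diffusion functionals with respect to the Mosco-convergence}, Math. Models Methods Appl. Sci. \textbf{12} (2002), 1153--1176.

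\bibitem{Ca} J. Carrillo, \emph{Entropy solutions for nonlinear degenerate problems}, Arch. Ration. Mech. Anal. \textbf{147} (1999), 269--361.

\bibitem{CPSC} V. Chiad\`o Piat, F. Serra Cassano, \emph{Some remarks about the density of smooth functions in weighted Sobolev spaces}, J. Convex Anal. \textbf{1} (1994), 135--142.

\bibitem{DCL} E. De Giorgi, M. Carriero, A. Leaci, \emph{Existence theorem for a minimum problem with free discontinuity set}, Arch. Ration. Mech. Anal. \textbf{108} (1989), 195--218.

\bibitem{FF} H. Federer, W. H. Fleming, \emph{Normal and integral currents}, Ann. of Math. \textbf{72} (1960), 458--520.

\bibitem{HMZ} J. Haskovec, P. Markowich, S. Zampini, \emph{Variational relaxation and gradient flows for degenerate elliptic conductivity problems}, arXiv:2610.33173.

\bibitem{HMT} S. Hofmann, M. Mitrea, M. Taylor, \emph{Geometric and transformational properties of Lipschitz domains, Semmes--Kenig--Toro domains, and other classes of finite perimeter domains}, J. Geom. Anal. \textbf{17} (2007), 593--647.

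\bibitem{KL11} P. I. Kogut, G. Leugering, \emph{Optimal $L^1$-control in coefficients for Dirichlet elliptic problems: $W$-optimal solutions}, J. Optim. Theory Appl. \textbf{150} (2011), 205--232.

\bibitem{KL12} P. I. Kogut, G. Leugering, \emph{Optimal $L^1$-control in coefficients for Dirichlet elliptic problems: $H$-optimal solutions}, Z. Anal. Anwend. \textbf{31} (2012), 31--53.

\bibitem{Kr} S. N. Kruzhkov, \emph{First order quasilinear equations in several independent variables}, Mat. Sb. \textbf{81} (1970), 228--255.

\bibitem{Pa} S. E. Pastukhova, \emph{Degenerate equations of monotone type: Lavrent'ev phenomenon and attainability problems}, Sb. Math. \textbf{198} (2007), 1465--1494.

\bibitem{PS} W. Prager, J. L. Synge, \emph{Approximations in elasticity based on the concept of function space}, Quart. Appl. Math. \textbf{5} (1947), 241--269.

\bibitem{Zh98} V. V. Zhikov, \emph{Weighted Sobolev spaces}, Mat. Sb. \textbf{189} (1998), no. 8, 27--58.

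\bibitem{Zh01} V. V. Zhikov, \emph{To the problem of passage to the limit in divergent nonuniformly elliptic equations}, Funct. Anal. Appl. \textbf{35} (2001), 19--33.

\bibitem{ZhPa} V. V. Zhikov, S. E. Pastukhova, \emph{Homogenization of degenerate elliptic equations}, Sibirsk. Mat. Zh. \textbf{49} (2008), 101--124.

\end{thebibliography}

\end{document}
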